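# A sharp criterion for sampled communities to behave like random ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-matrix ecology treats interaction coefficients as independent random variables, although in nature they are fixed by the identities of the partners. We determine when this is justified for a large community of $n$ members drawn independently from a deterministic pool, with a bounded interaction table $w$ and May's scaling $w/\sqrt n$. The community is macroscopically indistinguishable from a Gaussian one with matching second moments if and only if the cut norm of $w$ is $o(n^{-1/2})$. Macroscopic observables are built from community averages by a fixed number of nested maximizations, minimizations and Gibbs averages, each over $e^{O(n)}$ choices. Under this condition, population dynamics with bounded Lipschitz rates have the statistics of the Gaussian model on every fixed time interval, even from worst-case initial conditions and without a Lyapunov function. Steady states also agree in MacArthur's model with self-limitation, an abundance ceiling, homogeneous variance and any design of bounded norm. As a further consequence, the spin glass on $n$ random vertices of the Paley graph of order $q$ obeys the Parisi formula whenever $1\ll n\ll q$.

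## I. Introduction

A diverse community contains far more interactions than can be measured. Since May [1], a common response has been to draw them at random and predict only community-wide quantities, as one does for a disordered magnet. This approach has produced detailed theories of Lotka–Volterra and consumer-resource models [2–4], and it reproduces patterns seen in microbial communities [5,6].

Cui, Marsland and Mehta [7] asked why it works, and when a real community may be treated as random. They wrote consumer preferences as $\bar C=B+C$, with a designed part $B$ and independent noise $C$. Simulations and cavity calculations indicated that enough noise makes the community typical of the fully random ensemble. Barbier et al. [8] found numerically that many structured models are close to random reference models.

The explanation in [7] assumes a fresh random number for every pair. But once a species and a resource have been named, their interaction is determined. What varies between localities is which members of the regional pool arrive. That supplies $n$ random choices, whereas the theory uses about $n^2$.

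We prove that these $n$ choices are enough, and find exactly when. For bounded interactions in May's scaling, the only obstruction is a systematic net effect of one part of the pool on another. If this effect is absent, no macroscopic observable separates the sampled community from a Gaussian one, however rigid the pool is in other respects.

Universality for independent entries is well established, both for free energies [9] and for dynamics [10]. For dependent entries there are two closely related lines of work.

* Gaussian equivalence theorems [11–13] treat the minimization of a loss over independent data rows. They use a central limit theorem for the rows that is assumed, or proved for particular feature models.
* Results for semirandom and deterministic matrices [14–16] treat finitely many steps of first-order iterations, and convex problems that such iterations solve. They do not give nonconvex optima or worst-case initial conditions.

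Theorem 1 below gives a necessary and sufficient condition for arbitrary bounded tables. It allows rows and columns to come from the same sample, and it covers any fixed alternation of optimizations.

Its form follows the quasirandomness theorem of Chung, Graham and Wilson [17], where one discrepancy condition implies many properties of random graphs. Sampling theorems for the cut norm [18,19] bound the error made by passing to a random submatrix. In May's scaling that error is the whole interaction, and we identify its behavior. Comparing matrices through the statistics of their action on test vectors is an idea of Backhausz and Szegedy [20].

### A. Models

**The sampled community.** A *pool* is a finite set $\mathcal X$ with a probability measure $\mu$ and tables $w^1,\dots,w^p:\mathcal X^2\to[-\Lambda,\Lambda]$. The tables might record uptake, yield, secretion and direct competition. A community has $n$ *units*, which may be species or resources, with independent labels $x_1,\dots,x_n\sim\mu$. Its interaction matrices are

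$$W^a_{ij}=\frac{w^a(x_i,x_j)}{\sqrt n}\quad(i\ne j),\qquad W^a_{ii}=0. \tag{1}$$

They play the role of the noise $C$ in [7]. Designs and constant mean interactions are added separately.

All limits are as $n\to\infty$ with $p$ and $\Lambda$ fixed. The pool and the tables may depend on $n$ in any way. The *cut norm* of a table is

$$\|w\|_\square=\max_{|f|,|g|\le1}\iint f(x)w(x,y)g(y)\,d\mu(x)\,d\mu(y).$$

For $v\in\mathbb R^n$ we use the normalized norms $\|v\|_1=\frac1n\sum|v_i|$ and $\|v\|_2^2=\frac1n\sum v_i^2$.

**The random counterpart.** Let $\mathbf w(x,y)\in\mathbb R^{2p}$ list the numbers $w^a(x,y)$ followed by the numbers $w^a(y,x)$. Let $\Sigma(x,y)$ be uniformly bounded $2p\times2p$ covariance matrices such that exchanging $x$ and $y$ exchanges the two halves of the coordinates, and

$$\big\|(\Sigma-\mathbf w\mathbf w^T)_{ab}\big\|_\square\to0\qquad\text{for all }a,b. \tag{2}$$

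Given the labels, let the vectors $\tilde{\mathbf W}_{ij}=\big((\tilde W^a_{ij})_a,(\tilde W^a_{ji})_a\big)$, $i<j$, be independent centered Gaussians with covariances $\Sigma(x_i,x_j)/n$. The diagonal is zero.

The choice $\Sigma=\mathbf w\mathbf w^T$ is always allowed. It multiplies the interactions of each pair by an independent standard Gaussian. If (2) holds with a constant $\Sigma$, the counterpart is a standard ensemble of theoretical ecology, with fixed variances and reciprocity.

**Macroscopic observables.** Fix $k,d,L$ and $\beta_1,\dots,\beta_k\in[-\infty,\infty]$. An observable consists of the following deterministic data, which may depend on $n$.

1. Nonempty sets $\mathcal Z_1,\dots,\mathcal Z_k$, each of size at most $e^{Ln}$.
2. For each $z\in\mathcal Z_1\times\dots\times\mathcal Z_k$, a list $\mathbf m(z)$ of $d$ *measurements* of the form
$$m=\frac1n\sum_i\psi_i(x_i)+\frac1n\,u^TW^av. \tag{3}$$
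The index $a$, the vectors $u,v\in[-L,L]^n$ and the functions $\psi_i:\mathcal X\to[-L,L]$ may depend arbitrarily on $z$ and on the position in the list.
3. For each $z$, an $L$-Lipschitz function $\Psi_z:\mathbb R^d\to\mathbb R$.

Its value is

$$\mathcal O(W)=Q_1\cdots Q_k\,\Psi_z(\mathbf m(z)),\qquad Q_sF=\frac1{\beta_sn}\log\Big(\frac1{|\mathcal Z_s|}\sum_{z_s}e^{\beta_snF}\Big). \tag{4}$$

For $\beta_s=+\infty,-\infty,0$, the operation $Q_s$ is the maximum, minimum or mean over $z_s$.

Thus each choice $z_s$ can specify abundances, growth rates or supplies at a fixed resolution. Ground-state energies and free energies of quadratic models have $k=1$. The residual $\|h-Wv\|_1$ is a maximum over sign vectors, so a second level can impose steady-state equations or equations of motion. Further levels describe tasks such as choosing the best resource supply against the worst perturbation. Since $\Psi_z$ depends freely on $z$, it can contain any deterministic design.

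## II. Results

### A. The threshold for typicality

**Theorem 1.** *For uniformly bounded tables and any random counterpart satisfying (2), the following are equivalent.*

*(i) $\sqrt n\,\|w^a\|_\square\to0$ for every $a$.*

*(ii) $\mathcal O(W)-\mathcal O(\tilde W)\to0$ in probability for every macroscopic observable $\mathcal O$.*

The proof is in Appendices A–C. Up to a factor of four, $\sqrt n\|w\|_\square$ is the largest expected net effect of one subset of the pool on another, per member of a large community. The theorem separates two regimes.

**Typical regime ($1\ll n\ll\|w\|_\square^{-2}$).** The table can be replaced by Gaussian noise. This is not a weak-interaction limit, since for a table of signs every row of $W$ has Euclidean length close to one.

For a uniform pool of $P$ members whose table has largest singular value $s_1$, we have $\|w\|_\square\le s_1/P$. If $s_1=O(\sqrt P)$, every large sample of size $n=o(P)$ is therefore typical. This includes all Hadamard matrices.

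**Structured regime ($n\gtrsim\|w\|_\square^{-2}$).** Some observable detects the pool. Every uniform pool with entries $\pm1$ reaches this regime when $n$ is of order $P$, because random signs $g$ and Khintchine's inequality give $\|w\|_\square\ge(2P)^{-1/2}$. For Hadamard pools, $n=o(P)$ is thus exactly the typical range.

The mechanism is as follows. A newcomer with label $x$ feels the field $n^{-1/2}\sum_jw(x,x_j)v_j$. The resident abundances $v_j$ depend on the whole sample, so the ordinary central limit theorem does not apply. However, there are only $e^{O(n)}$ abundance profiles at fixed resolution. Condition (i) makes a widespread bias for any one profile less likely than $e^{-Kn}$, for every $K$. The field is then asymptotically a Gaussian mixture for all profiles at once (Lemma 3). This lets us make the units Gaussian one at a time.

### B. Dynamics without a Lyapunov function

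Consider systems with a fixed number $r$ of interaction fields,

$$\dot u_i=f_i(x_i;u_i,h_i^1,\dots,h_i^r),\qquad h^b=(B^b+X^b)\phi^b,\qquad \phi^b_j=\phi^b_j(x_j;u_j,h^1_j,\dots,h^{b-1}_j). \tag{5}$$

Each $X^b$ is one of the $W^a$ or its transpose. Each design $B^b$ is deterministic with operator norm at most $\Lambda$. The functions $f_i$ and $\phi_j^b$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in their real arguments.

Once abundances and fields are capped inside the rate laws, at any fixed level, (5) includes Lotka–Volterra models and non-reciprocal consumer-resource models [4]. It also includes the cross-feeding model of [6], with $h^1=\bar CR$, $h^2=\bar C^TN$ and the byproduct flux $h^3_\alpha=\sum_\beta D_{\alpha\beta}R_\beta h^2_\beta$.

Fix a time $t_*$. Let initial states range over $\mathcal D=\prod_i\mathcal D_i(x_i)$, where each $\mathcal D_i(x)\subset[-\Lambda,\Lambda]$ is a nonempty closed interval. Let $\psi_i(x;\cdot)$ be functionals on $C[0,t_*]$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz. Put $\langle\psi\rangle_u=\frac1n\sum_i\psi_i(x_i;u_i(\cdot))$, and write $\tilde u$ for solutions with $\tilde W$ in place of $W$.

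**Theorem 2.** *Under these assumptions and condition (i),*

$$\min_{u(0)\in\mathcal D}\langle\psi\rangle_u-\min_{\tilde u(0)\in\mathcal D}\langle\psi\rangle_{\tilde u}\to0$$

*in probability, and likewise for maxima.*

When the intervals are points, this says that the two communities have the same trajectory statistics. A dynamical mean-field limit for the Gaussian model then holds for the sampled community too.

With full intervals, the initial state may be chosen after the interactions are known. This also gives information about unbounded times. Suppose that $\mathcal D$ is forward invariant. Suppose too that, with high probability, every trajectory of the Gaussian model from $\mathcal D$ has a given average in $[a,a']$ at time $t_*$. Applying Theorem 2 to the windows $[t-t_*,t]$ shows that, with high probability, this average stays in $[a-\epsilon,a'+\epsilon]$ for *all* $t\ge t_*$ in the sampled community.

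### C. Designed consumer-resource communities

We now return to the setting of [7]. Draw $S$ species $s_i$ and $M$ resources $\rho_\alpha$ independently from two pools, with $S/M$ bounded above and below. Put

$$\bar C_{i\alpha}=B_{i\alpha}+c(s_i,\rho_\alpha)/\sqrt M,$$

where $c$ is a uniformly bounded table and $B$ is deterministic with bounded operator norm. The identity, circulant and block designs of [7] qualify, as does a constant mean of order $1/M$.

Fix a self-limitation $\eta>0$ and a ceiling $U<\infty$, and let $\Pi$ be the projection onto $[0,U]$. The uninvadable steady state of MacArthur's model with these two additions is the unique solution of

$$N_i=\Pi\Big(\frac{(\bar CR)_i-m_i}{\eta}\Big),\qquad R_\alpha=\Pi\big(K_\alpha-(\bar C^TN)_\alpha\big). \tag{6}$$

The cost $m_i$ and the capacity $K_\alpha$ may depend on the unit and on its own label.

**Corollary 1.** *Suppose that $\sqrt M\|c\|_\square\to0$ and $\|c^2-\sigma_c^2\|_\square\to0$. Compare (6) with the same model in which $\bar C-B$ has independent $\mathcal N(0,\sigma_c^2/M)$ entries. For every Lipschitz $\psi$, the averages $\frac1S\sum_i\psi(N_i)$ in the two models differ by $o(1)$ in probability, and so do the averages $\frac1M\sum_\alpha\psi(R_\alpha)$. If each $m_i$ also contains an independent additive term with uniformly bounded density, the same holds for the surviving fraction $S^*/S$.*

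This covers the three statistics used in [7], namely $S^*/M$, $\langle N\rangle$ and $\langle N^2\rangle$, at every fixed $\sigma_c$.

### D. Rugged landscapes

Theorem 1 needs no convexity, so it also applies to glassy systems. Let $q\equiv1\pmod4$ be prime and let $\chi$ be the quadratic character modulo $q$. The table $\chi(x-y)$ is the signed adjacency matrix of the Paley graph.

**Corollary 2.** *Let $x_1,\dots,x_n$ be independent and uniform modulo $q$, with $n\to\infty$ and $n/q\to0$. The free energy per spin of*

$$H(\sigma)=n^{-1/2}\sum_{i<j}\chi(x_i-x_j)\sigma_i\sigma_j,\qquad\sigma\in\{\pm1\}^n,$$

*converges in probability to the Parisi value at every temperature. Also, $\max_\sigma H(\sigma)/n$ converges in probability to the Sherrington–Kirkpatrick constant $0.763\ldots$*

*Proof.* The square of the matrix $(\chi(x-y))$ is $qI-\mathbf 1\mathbf 1^T$, so its cut norm is at most $q^{-1/2}$. Since $\chi(x-y)^2=1$ for $x\ne y$, condition (2) holds with all entries of $\Sigma$ equal to one. The counterpart is the Sherrington–Kirkpatrick model, for which these limits are the theorems of [21,22]. Apply Theorem 1 with $k=1$. ∎

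## III. Discussion

The independent noise assumed in [7] need not be present in the biology. Sampling from a deterministic pool reproduces its macroscopic effects exactly when the cut norm is $o(n^{-1/2})$. This condition involves only net effects between groups, yet it controls nonlinear dynamics, global optima and minimax control values.

The result concerns the undesigned part of the interactions. It does not say that a design $B$ is forgotten. It says that the question of when $B$ is forgotten has the same answer for the sampled community as for Gaussian noise.

Several limitations remain. The statements are asymptotic and give no rate. Colonization is assumed independent. Bounded tables exclude the very sparse regime, with finitely many partners per unit. Macroscopic observables do not resolve single eigenvalues or sets of $o(n)$ species. This is why Theorem 2 and Corollary 1 bound rates or abundances, since otherwise a few extremely abundant species could affect everyone. Removing those bounds under stronger assumptions on the pool is a natural next problem.

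## References

1. R. M. May, Nature **238**, 413 (1972).
2. G. Bunin, Phys. Rev. E **95**, 042414 (2017).
3. M. Advani, G. Bunin and P. Mehta, J. Stat. Mech. 033406 (2018).
4. E. Blumenthal, J. W. Rocks and P. Mehta, arXiv:2308.15757.
5. J. E. Goldford et al., Science **361**, 469 (2018).
6. R. Marsland III et al., PLoS Comput. Biol. **15**, e1006793 (2019).
7. W. Cui, R. Marsland III and P. Mehta, *Diverse communities behave like typical random ecosystems*, arXiv:1904.02610.
8. M. Barbier, J.-F. Arnoldi, G. Bunin and M. Loreau, Proc. Natl. Acad. Sci. USA **115**, 2156 (2018).
9. P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Statist. **42**, 215 (2006).
10. A. Dembo, E. Lubetzky and O. Zeitouni, Ann. Appl. Probab. **31**, 2864 (2021).
11. H. Hu and Y. M. Lu, arXiv:2009.07669.
12. A. Montanari and B. Saeed, arXiv:2202.08832.
13. G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.
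14. R. Dudeja, Y. M. Lu and S. Sen, Ann. Probab. **51**, 1616 (2023); R. Dudeja, S. Sen and Y. M. Lu, IEEE Trans. Inf. Theory **70** (2024).
15. T. Wang, X. Zhong and Z. Fan, Ann. Appl. Probab. **34** (2024).
16. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, arXiv:2604.11729.
17. F. R. K. Chung, R. L. Graham and R. M. Wilson, Combinatorica **9**, 345 (1989).
18. N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, J. Comput. Syst. Sci. **67**, 212 (2003).
19. M. Rudelson and R. Vershynin, J. ACM **54**(4), 21 (2007).
20. Á. Backhausz and B. Szegedy, Canad. J. Math. **74**, 72 (2022).
21. M. Talagrand, Ann. of Math. **163**, 221 (2006).
22. A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017).
23. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
24. G. Pisier, Bull. Amer. Math. Soc. **49**, 237 (2012).
25. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
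26. C. M. Le, E. Levina and R. Vershynin, Random Struct. Algorithms **51**, 538 (2017).

## Appendix A: Sampling estimates

We assume (i) throughout the appendices, except in Section C.2. Put $\varepsilon_n=\sqrt n\max_a\|w^a\|_\square+1/n$, which tends to zero. Constants $C$ do not depend on $n$ or on the auxiliary parameters $\kappa,J,T$. We write $o_P(1)$ for a quantity that tends to zero in probability, and $\|X\|_{\infty\to1}=\max u^TXv$, the maximum being over vectors with entries in $[-1,1]$.

We use three standard facts.

**Symmetrization and contraction** [23]. Let $Y_1,\dots,Y_N$ be i.i.d. vectors, $\mathcal A$ a bounded set and $e_j$ independent uniform signs. Then

$$\mathbb E\sup_{v\in\mathcal A}\sum_j|\langle v,Y_j\rangle|\le N\sup_{v\in\mathcal A}\mathbb E|\langle v,Y_1\rangle|+2\,\mathbb E\sup_{v\in\mathcal A}\Big\langle v,\sum_je_jY_j\Big\rangle. \tag{A1}$$

**Grothendieck factorization** [24]. For each table $w$ there are probability measures $\pi,\pi'$ on $\mathcal X$ such that, for all real $f,g$,

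$$\Big|\iint fwg\,d\mu\,d\mu\Big|\le2\|w\|_\square\|f\|_{L^2(\pi)}\|g\|_{L^2(\pi')}.$$

**Gaussian norms** [25, Theorem 4.4.5]. An $N\times N$ matrix of independent centered Gaussians with variances at most one has operator norm at most $C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$. Apply this to the two triangular halves of $\tilde W^a$. It follows that $\|\tilde W^a\|_{\rm op}\le C$ with high probability, and that an $N\times N$ principal block has expected norm at most $C\sqrt{N/n}$.

The first lemma is a version of the sampling bounds of [18,19]. Let $\mathcal V_s$ denote the vectors with entries in $[-1,1]$, at most $s$ of which are nonzero. For a table $k$ and $N$ labels, put

$$\ell_s(k)=\max_{v\in\mathcal V_s}\Big\|\sum_{j\le N}v_jk(\cdot,x_j)\Big\|_{L^1(\mu)},\qquad K=\big(k(x_i,x_j)1_{i\ne j}\big)_{i,j\le N}.$$

**Lemma 1.** *For every table $k$,*

$$\mathbb E\,\ell_N(k)\le N\|k\|_\square+2\sqrt N\|k\|_{L^2}, \tag{A2}$$

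$$\mathbb E\max_{v\in\mathcal V_s}\sum_i|(Kv)_i|\le4N\,\mathbb E\,\ell_s(k)+8N\sqrt s\,\|k\|_{L^2}. \tag{A3}$$

*In particular, $\mathbb E\|K\|_{\infty\to1}\le4N^2\|k\|_\square+16N^{3/2}\|k\|_{L^2}$.*

*Proof.* By duality, $\ell_N(k)=\max_{|f|\le1}\sum_j|\int fk(\cdot,x_j)\,d\mu|$. Apply (A1) and the bound $\mathbb E\|\sum_je_jk(\cdot,x_j)\|_{L^1}\le\sqrt N\|k\|_{L^2}$ to get (A2).

Since its diagonal vanishes, $K$ is four times the average, over all subsets $I$, of its restriction to $I\times I^c$. Fix $I$ and condition on the labels in $I^c$. The rows in $I$ are then i.i.d. The first term of (A1) is at most $N\ell_s(k)$, with $v$ restricted to $I^c$. By Cauchy–Schwarz, the second term has mean at most

$$2\sqrt s\,\Big(\mathbb E\sum_{j\notin I}\Big(\sum_{i\in I}e_ik(x_i,x_j)\Big)^2\Big)^{1/2}\le2N\sqrt s\,\|k\|_{L^2}.$$

This proves (A3). ∎

From now on $N=n$ unless stated otherwise. The next lemma says that small sets of units have small total influence. The trimming by Grothendieck factorization is borrowed from [26].

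**Lemma 2.** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\to0$ such that, for every table $w=w^a$ or its transpose and every $\kappa\in(0,1]$,*

$$n^{-1/2}\ell_{\kappa n}(w)\le\Lambda\sqrt\kappa+\zeta. \tag{A4}$$

*Proof.* It suffices to treat one table. Take $\pi,\pi'$ from the factorization and set $G=\{x:\pi(x)+\pi'(x)\le\mu(x)/\sqrt{\varepsilon_n}\}$. Then $\mu(G^c)\le2\sqrt{\varepsilon_n}$.

Write $w=w_1+w_2$ with $w_1=w1_{G\times G}$. As an operator on $L^2(\mu)$, the table $w_1$ has norm at most $2\sqrt{\varepsilon_n/n}$. Also, $\|w_2\|_\square\le2\varepsilon_n/\sqrt n$ and $\|w_2\|_{L^2}\to0$. Hence $n^{-1/2}\mathbb E\,\ell_n(w_2)\to0$ by (A2).

Let $\Gamma(y,y')=\int w_1(x,y)w_1(x,y')\,d\mu(x)$. The operator bound gives $\|\Gamma\|_\square\le4\varepsilon_n/n$ and $\|\Gamma\|_{L^2}\le2\Lambda\sqrt{\varepsilon_n/n}$. For $v\in\mathcal V_{\kappa n}$,

$$\frac1n\Big\|\sum_jv_jw_1(\cdot,x_j)\Big\|_{L^2}^2\le\Lambda^2\kappa+\frac1n\big\|(\Gamma(x_i,x_j)1_{i\ne j})\big\|_{\infty\to1}.$$

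By Lemma 1, the last term has mean $O(\sqrt{\varepsilon_n})$. Take $\zeta$ to be its square root plus $n^{-1/2}\ell_n(w_2)$. ∎

Define $\omega_\kappa(X)=\max_{v\in\mathcal V_{\kappa n}}(\|Xv\|_1+\|X^Tv\|_1)$. By (A3), (A4) and the Gaussian norm bound,

$$\mathbb E\,\omega_\kappa(X)\le C\sqrt\kappa+o(1)\qquad\text{for }X=W^a\text{ and }X=\tilde W^a. \tag{A5}$$

Every $v\in[-1,1]^n$ satisfies

$$\|v\|_1\le\kappa^2\ \Longrightarrow\ \|Xv\|_1\le\kappa\,\omega_1+\omega_\kappa, \tag{A6}$$

$$\frac1n\sum_i|(Xv)_i|\,1\{|(Xv)_i|>\omega_1/\kappa\}\le\omega_\kappa. \tag{A7}$$

For (A6), split the entries of $v$ at size $\kappa$. For (A7), note that at most $\kappa n$ indices contribute, and apply $X^T$ to the vector of their signs.

## Appendix B: A uniform central limit theorem

Fix $L'$. Let $\mathcal P$ be a deterministic family of at most $e^{L'n}$ pairs $(f,\mathbf r)$, where $f:\mathcal X\to\mathbb C$ has $|f|\le1$ and $\mathbf r=(\mathbf r_j)_{j\le n}$ has $\mathbf r_j\in[-L',L']^{2p}$. For $A\subset[n]$ define

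$$\xi_j(x)=\frac{\mathbf r_j\cdot\mathbf w(x,x_j)}{\sqrt n},\qquad H_A=f\prod_{j\in A}e^{\mathrm i\xi_j}\prod_{j\notin A}e^{-\xi_j^2/2}.$$

Then $\int H_A\,d\mu$ is a weighted characteristic function of the field on a newcomer. Its links to $A$ come from the table, and its other links are Gaussian.

**Lemma 3.** *We have*

$$\max_{(f,\mathbf r)\in\mathcal P}\ \max_{F\subset[n]}\ \Big|\int(H_F-H_\varnothing)\,d\mu\Big|=o_P(1).$$

*The same holds if each $\xi_j^2$ in the definition of $H_A$ is replaced by $\mathbf r_j^T\Sigma(\cdot,x_j)\mathbf r_j/n$.*

*Proof.* We have $|\xi_j|\le C/\sqrt n$. Apply Lemma 2 to each table and to real and imaginary parts. For every function $H$ and every $E\subset[n]$, this gives

$$\sum_{j\in E}\Big|\int H\xi_j\,d\mu\Big|\le C\|H\|_\infty\big(\sqrt{|E|/n}+\zeta\big). \tag{B1}$$

*Step 1: leaving out a set.* For disjoint $A$ and $E$, let $H_{A,E}$ be $H_A$ with the factors indexed by $E$ omitted. We claim that

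$$\Delta:=\max_{f,\mathbf r,A,E}\ \sum_{j\in E}\Big|\int H_{A,E}\,\xi_j\,d\mu\Big|=o_P(1). \tag{B2}$$

Fix $f,\mathbf r,A,E$ and condition on the labels outside $E$. This determines $H_{A,E}$, which is bounded by one. The terms of the sum are now independent. By the definition of the cut norm, each has mean at most $C\varepsilon_n/n$.

Call a term large if it exceeds $C\sqrt{\varepsilon_n}/n$. This has probability at most $\sqrt{\varepsilon_n}$. For fixed $\kappa>0$, the probability that some choice of $f,\mathbf r,A,E$ has at least $\kappa n$ large terms is at most

$$e^{L'n}\,4^n\cdot2^n\varepsilon_n^{\kappa n/2}\longrightarrow0.$$

Outside this event, apply (B1) to the large terms to get $\Delta\le C(\sqrt{\varepsilon_n}+\sqrt\kappa+\zeta)$. Since $\kappa$ is arbitrary, (B2) follows.

*Step 2: choosing the order of replacement.* Fix $\kappa>0$, a pair $(f,\mathbf r)$ and a set $F$. Start with $A=\varnothing$.

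While $|F\setminus A|\ge\kappa n$, choose $E\subset F\setminus A$ of size $\lceil\kappa n\rceil$. For large $n$ we have $\|H_A-H_{A,E}\|_\infty\le C\kappa$. Therefore (B1) gives

$$\sum_{j\in E}\Big|\int H_A\xi_j\,d\mu\Big|\le\Delta+C\kappa(\sqrt\kappa+\zeta).$$

Some $j\in E$ thus satisfies $|\int H_A\xi_j\,d\mu|\le n^{-1}(\Delta/\kappa+C\sqrt\kappa+C\zeta)$. Add this $j$ to $A$. The resulting change is

$$H_{A\cup\{j\}}-H_A=H_A\big(e^{\mathrm i\xi_j+\xi_j^2/2}-1\big)=\mathrm iH_A\xi_j+O(n^{-3/2}).$$

When fewer than $\kappa n$ elements of $F$ remain, add them all at once. By (B1), this changes the integral by at most

$$\Big\|\sum_{j\in F\setminus A}\xi_j\Big\|_{L^1}+C\kappa\le C(\sqrt\kappa+\zeta).$$

The total change is at most $\Delta/\kappa+C(\sqrt\kappa+\zeta+n^{-1/2})$, simultaneously for all $f,\mathbf r,F$. Let $n\to\infty$ and then $\kappa\to0$.

For the last assertion, use $|e^{-s}-e^{-t}|\le|s-t|$ for $s,t\ge0$. The replacement changes each integral by at most $\frac Cn\sum_{a,b}\ell_n\big((\Sigma-\mathbf w\mathbf w^T)_{ab}\big)$. This is $o_P(1)$ by (2) and (A2). ∎

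## Appendix C: Proof of Theorem 1

### 1. Sufficiency

We use Lindeberg replacement of whole units. Replacing whole rows, and approximating Gibbs averages by polynomials in replicas, are techniques used in [11,12].

Each $Q_s$ is 1-Lipschitz in the supremum norm. Changing all measurements by at most $\delta$ therefore changes $\mathcal O$ by at most $C\delta$. Replacing $\beta_s=\pm\infty$ by $\pm\beta$ changes $\mathcal O$ by at most $L/\beta$, so we may assume that all $\beta_s$ are finite.

For $i<j$, realize $\tilde{\mathbf W}_{ij}$ as $\Sigma(x_i,x_j)^{1/2}\mathbf g_{ij}/\sqrt n$, where the $\mathbf g_{ij}$ are independent standard Gaussian vectors.

**Step 1: splitting into groups.** Partition $[n]$ into $J$ groups $I_1,\dots,I_J$ of size at most $2n/J$. Delete all links within groups, in both $W$ and $\tilde W$. By Lemma 1 and the Gaussian norm bound, the expected largest change in a measurement is at most $C(\varepsilon_n+J^{-1/2})$. It is therefore enough to compare the two modified systems for fixed $J$.

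We pass from one to the other in $J$ stages. At stage $l$, the links between $I=I_l$ and the union $F$ of the later groups become Gaussian. The links from $I$ to earlier groups are Gaussian already. We show that each stage changes $\mathcal O$ by $o_P(1)$.

**Step 2: bounding the fields.** Let $\mathcal F$ be generated by the labels outside $I$ and the Gaussian vectors of pairs outside $I$. The *data* of a unit $i\in I$ are its label and the Gaussian vectors of its links. There are no links within $I$, so the data of different units are independent of each other and of $\mathcal F$.

Let $X$ denote the matrices just before or just after the stage. Every measurement (3) has the form

$$m^0+\frac1n\sum_{i\in I}\big[\psi_i(x_i)+Z_i\big],\qquad Z_i=\sum_{j\notin I}\big(u_iX^a_{ij}v_j+u_jX^a_{ji}v_i\big)=\sum_{j\notin I}\mathbf r_j\cdot\mathbf X_{ij}.$$

Here $\mathbf X_{ij}\in\mathbb R^{2p}$ lists the entries $X^a_{ij}$ and then the entries $X^a_{ji}$. The term $m^0$ is $\mathcal F$-measurable and is unchanged by the stage. The bounded deterministic vectors $\mathbf r_j$ depend on $i$, on $z$ and on the measurement.

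Replace $Z_i$ by $T\sin(Z_i/T)$. For every $A>0$,

$$|t-T\sin(t/T)|\le A^3/T^2+2|t|1_{|t|>A}.$$

The vector $(Z_i)_{i\in I}$ is a sum of at most four terms. Up to bounded coordinatewise factors, each is the restriction to $I$ of $Yv'$, where $v'$ is bounded and $Y$ is $W^a$, $\tilde W^a$ or a transpose. By (A5) and (A7), the largest change in a measurement tends to zero in probability as $n\to\infty$ and then $T\to\infty$.

We may therefore fix $T$. Unit $i$ now contributes $\boldsymbol\delta_i(z)/n$ to $\mathbf m(z)$, where each coordinate of $\boldsymbol\delta_i(z)$ has the form

$$\psi_i(x_i)+T\sin(Z_i/T)\in[-L-T,\,L+T]. \tag{C1}$$

Changing the data of one unit changes the modified observable by $O(1/n)$. By the Efron–Stein inequality, its variance given $\mathcal F$ is $O(1/n)$, both before and after the stage. It remains to compare the two conditional means. We do so by making the links to $F$ Gaussian for one unit of $I$ at a time.

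**Step 3: the effect of one unit.** Fix $i\in I$. Condition on $\mathcal F$ and on the data of the other units of $I$. Let $\mathbf m^-(z)$ be the measurements without the contribution of $i$. Put

$$G_k(z)=n\Psi_z(\mathbf m^-(z)),\qquad D_k(z)=n\Psi_z\big(\mathbf m^-(z)+\boldsymbol\delta_i(z)/n\big)-G_k(z).$$

Define $G_s$ and $G_s+D_s$ as $n$ times the results of applying $Q_{s+1}\cdots Q_k$ to $G_k/n$ and to $(G_k+D_k)/n$. Both are functions of $z_1,\dots,z_s$, and

$$D_{s-1}=\frac1{\beta_s}\log\sum_{z_s}\pi_s(z_s)\,e^{\beta_sD_s},\qquad \pi_s(z_s)=\frac{e^{\beta_sG_s}}{\sum_{z_s'}e^{\beta_sG_s}}. \tag{C2}$$

When $\beta_s=0$, the function $D_{s-1}$ is the mean of $D_s$. The weights $\pi_s$ do not involve unit $i$. All $D_s$ are bounded independently of $n$, and the observable equals $(G_0+D_0)/n$.

Regard the coordinates of all the vectors $\boldsymbol\delta_i(z)$ as variables ranging over $[-L-T,L+T]$. Say that a polynomial in them has *size at most $K$* if its degree and the sum of the absolute values of its coefficients are both at most $K$.

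*Claim.* For every $\epsilon>0$ there is $K$, independent of $n$, of $i$ and of the conditioning, such that each value of each $D_s$ is uniformly within $\epsilon$ of a polynomial of size at most $K$. Its coefficients do not depend on the data of $i$.

We prove this by downward induction on $s$. The function $D_k(z)$ is $L$-Lipschitz in the $d$ variables $\boldsymbol\delta_i(z)$ and vanishes at zero. Such functions form a compact family on the cube. By the Weierstrass theorem, each is within $\epsilon$ of one of finitely many fixed polynomials.

For the induction step, approximate the exponential and the logarithm in (C2) by fixed polynomials on fixed compact intervals. Substituting a polynomial of bounded size into a fixed polynomial keeps the size bounded. Averaging against $\pi_s$ does not increase the size, however large $\mathcal Z_s$ is. This proves the claim.

**Step 4: applying the central limit theorem.** Expand the sines in (C1). Every monomial of degree at most $K$ becomes a linear combination, with bounded total coefficient, of terms

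$$f(x_i)\exp\Big(\mathrm i\sum_{j\notin I}\mathbf r_j\cdot\mathbf X_{ij}\Big).$$

Here $f$ is a normalized product of at most $K$ of the functions $\psi_i$. The vector $\mathbf r$ is a signed sum of at most $K$ of the coefficient vectors from Step 2, divided by $T$. Set $\mathbf r_j=0$ for $j\in I$. As $i$ and the monomial vary, these pairs form a deterministic family $\mathcal P$ of size $e^{O(n)}$.

Average such a term over the data of $i$. The result is $\int H_F\,d\mu$ before the replacement and $\int H_\varnothing\,d\mu$ after it, in the version of Lemma 3 that uses $\Sigma$.

Let $\Xi$ be the largest difference between these two integrals over $\mathcal P$. It is $\mathcal F$-measurable and is $o_P(1)$ by Lemma 3. Replacing unit $i$ leaves $G_0$ unchanged and changes the conditional mean of $D_0$ by at most $2\epsilon+C_{K,T}\,\Xi$.

Sum over $i\in I$ and divide by $n$. The two means given $\mathcal F$ differ by at most $2\epsilon+C_{K,T}\,\Xi$. Letting $n\to\infty$, then $\epsilon\to0$, then $T\to\infty$ and finally $J\to\infty$ proves (ii). ∎

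### 2. Necessity

Suppose that $\sqrt n\|w\|_\square\ge\delta>0$ along a subsequence, for one of the tables. Choose $f,g:\mathcal X\to\{\pm1\}$ attaining the cut norm. For $z=(u,v)\in\{\pm1\}^{2n}$, let $m_1$ be the fraction of indices with $(u_i,v_i)\ne(f(x_i),g(x_i))$, and let $m_2=\frac1nu^TWv$. Consider the observable

$$\mathcal O=\max_z(m_2-\lambda m_1).$$

At the choice with $m_1=0$, the variable $m_2$ has mean $(1-1/n)\sqrt n\|w\|_\square$. Two of the terms $f(x_i)w(x_i,x_j)g(x_j)$ that share exactly one index have covariance at most $\Lambda\|w\|_\square$. Indeed, their conditional means given the shared label are bounded by $\Lambda$ and have $L^1$ norm at most $\|w\|_\square$. Hence $\operatorname{Var}m_2\le C(\|w\|_\square+1/n)$, which is negligible compared with the squared mean. So $\mathcal O(W)\ge\delta/2$ with high probability.

For $\tilde W$, the same choice gives a centered variable of variance $O(1/n)$. Any other choice changes $m_2$ by at most $4\|\tilde W\|_{\rm op}\sqrt{m_1}$. Therefore

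$$\mathcal O(\tilde W)\le o_P(1)+4\|\tilde W\|_{\rm op}^2/\lambda.$$

For a large fixed $\lambda$ this is below $\delta/4$ with high probability, and (ii) fails. ∎

## Appendix D: Proof of Theorem 2

We construct an observable that guesses a trajectory and then checks it.

Divide $[0,t_*]$ into steps of length $\tau$, with left endpoints $t_s$. A *candidate* consists of the following vectors, all on a fixed finite grid:

* an initial vector $y^0\in[-\Lambda,\Lambda]^n$;
* fields $\hat h^b_s\in[-A,A]^n$;
* outputs $\hat\phi^b_s\in[-\Lambda,\Lambda]^n$.

There are $e^{O(n)}$ candidates. Extend $\hat h$ as a step function of time. Let $y_i$ solve $\dot y_i=f_i(x_i;y_i,\hat h_i(t))$, starting from the point of $\mathcal D_i(x_i)$ nearest to $y_i^0$. For a given candidate, the path $y_i$ depends on no label except $x_i$. Define the defect

$$\mathcal E=\max_{s,b}\Big\{\big\|\hat h^b_s-(B^b+X^b)\hat\phi^b_s\big\|_1+\big\|\hat\phi_s^b-\phi^b(y(t_s),\hat h_s)\big\|_1\Big\}.$$

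The first norm is a maximum over sign vectors. The second norm and $\langle\psi\rangle_y$ are averages of bounded functions of single labels. Hence

$$\mathcal O=\min_{\text{candidates}}\big(\langle\psi\rangle_y+\lambda\mathcal E\big)$$

is a macroscopic observable with $k=2$.

**Lower bound in the Gaussian model.** Work on the event that the operator norms of the $\tilde W^a$ are bounded. Given a candidate, let $\tilde u$ be the solution starting at $y(0)$, and let $\tilde h$ be its fields. Put

$$e(t)=\Big\|\sup_{t'\le t}|y(t')-\tilde u(t')|\Big\|_2,\qquad e_b(t)=\big\|\min\{1,|\hat h^b(t)-\tilde h^b(t)|\}\big\|_2,$$

with the operations taken coordinatewise. Bounded Lipschitz functions are Lipschitz for the truncated distance, and $\|\min\{1,|v|\}\|_2^2\le\|v\|_1$. It follows that

$$e_b(t)\le C\Big(\sqrt{\mathcal E}+\tau+e(t)+\sum_{b'<b}e_{b'}(t)\Big),\qquad e(t)\le C\int_0^t\Big(e+\sum_be_b\Big)\,dt'.$$

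Induction on $b$ and Grönwall's inequality give $e(t_*)\le C(\sqrt{\mathcal E}+\tau)$, where $C$ does not depend on $A$, $\tau$ or the grid. Minimizing $\lambda\mathcal E-C\sqrt{\mathcal E}$ over $\mathcal E\ge0$ yields

$$\mathcal O(\tilde W)\ge\min_{\tilde u(0)\in\mathcal D}\langle\psi\rangle_{\tilde u}-C/\lambda-C\tau. \tag{D1}$$

**Upper bound in the sampled model.** Let $u$ be any solution starting in $\mathcal D$. Each coordinate is $\Lambda$-Lipschitz in time. For bounded $v$ we have $\|B^bv\|_1\le\Lambda\|v\|_2\le C\|v\|_1^{1/2}$.

Combine this with (A5), (A6) and induction on $b$. For every $\epsilon'>0$, we can choose $\tau$ so that each field $h^b$ varies by at most $\epsilon'$ in $\|\cdot\|_1$ during each step. By (A7) and the $\|\cdot\|_2$ bound on $B^b\phi^b$, we can then choose $A$ so that truncating the fields at $\pm A$ costs at most $\epsilon'$ in $\|\cdot\|_1$. For large $n$, both statements hold with probability at least $1-\epsilon'$, simultaneously for all solutions.

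Form a candidate by rounding $u(0)$, the truncated fields $h^b(t_s)$ and the outputs $\phi^b(t_s)$ to a fine grid. The effect of rounding on $(B^b+X^b)\hat\phi_s^b$ is controlled in the same way. Grönwall's inequality, applied to each coordinate separately, gives $\|\sup_t|y-u|\|_1\le C\epsilon'$. Thus $\mathcal E\le C\epsilon'$, and

$$\mathcal O(W)\le\min_{u(0)\in\mathcal D}\langle\psi\rangle_u+C(1+\lambda)\epsilon'. \tag{D2}$$

Choose $\lambda$ large, then $\epsilon'$ and $\tau$ small. Theorem 1, (D1) and (D2) show that

$$\min\langle\psi\rangle_u\ge\min\langle\psi\rangle_{\tilde u}-o_P(1). \tag{D3}$$

**The reverse inequality.** The argument for (D2) uses only (A5)–(A7), so it also applies to $\tilde W$. To obtain (D1) for $W$ we need a substitute for the operator norm bound, and Theorem 1 supplies one.

Let $C_0$ bound the Gaussian operator norms with high probability. Fix $A'$ and consider

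$$\max_{v\in[-2\Lambda,2\Lambda]^n}\ \max_{v'\in[-A',A']^n}\Big\{\tfrac1n\,v'^TX^bv-C_0\|v'\|_2\|v\|_2\Big\}.$$

Restricted to a grid, this is an observable, and it is nonpositive with high probability in the Gaussian model. Rounding costs at most a constant times $(1+\omega_1)$ times the mesh. By Theorem 1 and (A5), the displayed quantity is therefore $o_P(1)$ in the sampled model.

Take $A'=1$ and let $v'$ be $X^bv$ truncated at $\pm1$. Then $\frac1nv'^TX^bv\ge\|v'\|_2^2$. Solving the resulting quadratic inequality gives

$$\big\|\min\{1,|X^bv|\}\big\|_2\le C_0\|v\|_2+o_P(1),$$

uniformly over $v\in[-2\Lambda,2\Lambda]^n$.

This is all that the bound on $e_b$ requires. So (D1) also holds for the sampled model, with an additional $o_P(1)$. The reverse of (D3) follows in the same way. For maxima, replace $\psi$ by $-\psi$. ∎

## Appendix E: Proof of Corollary 1

**The pool.** Put $n=S+M$. Let a label be an independent pair $(s,\rho)$ of a species and a resource, and set

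$$w\big((s,\rho),(s',\rho')\big)=\sqrt{n/M}\;c(s,\rho').$$

Call the first $S$ units species and the others resources. The species-by-resource block of $W$ is then $\bar C-B$, and (i) holds.

The table $c(s,\rho')c(s',\rho)$ has cut norm at most $\|c\|_\infty\|c\|_\square$, as one sees by fixing $(s',\rho)$. Hence (2) holds with $\Sigma=(n/M)\sigma_c^2I$. The corresponding block of $\tilde W$ has independent $\mathcal N(0,\sigma_c^2/M)$ entries.

**Abundances.** For $u=(N,R)$ put

$$V(u)=\big(\eta N+m-\bar CR,\ R-K+\bar C^TN\big).$$

The interaction terms are antisymmetric, so $V$ is strongly monotone with constant $\min(\eta,1)$. Equation (6) is the variational inequality $V(u)\cdot(u'-u)\ge0$ for all $u'\in[0,U]^n$. It has a unique solution, which is the fixed point of $u\mapsto\Pi(u-\gamma V(u))$ for every $\gamma>0$.

The auxiliary flow

$$\dot u=\Pi(u-\gamma V(u))-\Pi(u)$$

preserves $[0,U]^n$ and has the form (5) on that box. In the Gaussian model, $V$ has a bounded Lipschitz constant with high probability. For a small fixed $\gamma$, the fixed-point map is then a strict contraction, uniformly in $n$. Every trajectory in the box is therefore within $Ue^{-\nu t_*}$ of the steady state in $\|\cdot\|_2$ at time $t_*$, for some $\nu>0$ independent of $n$.

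The sampled steady state is a constant trajectory of its own flow. Its averages thus lie between the minimum and the maximum in Theorem 2, with $\mathcal D=[0,U]^n$ and $\psi$ evaluated at time $t_*$. Let $n\to\infty$ and then $t_*\to\infty$. This proves the first assertion.

The parameters may depend arbitrarily on $n$, so the convergence is uniform in $m$ and $K$. By conditioning, it also holds when they contain independent random terms.

**Survivors.** Let $R^{(i)}$ be the resource vector of the community without species $i$, and let $\bar C_i$ be row $i$ of $\bar C$. The actual vector $R$ is the steady state of that reduced community with capacities $K-N_i\bar C_i$. Adding the two variational inequalities gives, in unnormalized Euclidean norms,

$$|R^{(i)}-R|^2\le N_i\,\bar C_i\cdot(R^{(i)}-R).$$

Hence $0\le\bar C_i\cdot(R^{(i)}-R)\le N_i|\bar C_i|^2$.

If $0<N_i\le\delta<U$, then $m_i=\bar C_i\cdot R-\eta N_i$. So $m_i$ lies in an interval of length $(\eta+|\bar C_i|^2)\delta$ with right endpoint $\bar C_i\cdot R^{(i)}$. This interval does not depend on the independent term in $m_i$. Since $\mathbb E|\bar C_i|^2\le C$, both models satisfy

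$$\mathbb P(0<N_i\le\delta)\le C\delta.$$

Thus $S^*/S$ differs from $\frac1S\sum_i\min\{1,N_i/\delta\}$ by at most $C\delta$ in mean. Apply the first assertion to this Lipschitz average and let $\delta\to0$. ∎
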